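# Federated Averaging under Correlated Client Availability: A Short Proof via Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), the set of clients that take part in a round often depends on the recent past. Rodio et al. modeled this set by a Markov chain and bounded the optimization error of FedAvg in terms of the chain's spectrum. This paper gives a short proof of their convergence theorem. We write the error as a regret plus the covariance between a client's presence and its loss. Convexity bounds the regret, and expanding the loss into its past increments bounds the covariance. The proof uses no smoothness, strong convexity, heterogeneity measure, or condition on the stepsizes. It recovers every term of the original bound with an equal or smaller constant, after three corrections to the printed statement that we show to be necessary. It also gives a bound with no logarithmic factor and one correlation time per client.

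## I. Introduction

Federated Averaging (FedAvg) [3] trains a shared model in rounds. In each round, the reachable clients run a few steps of Stochastic Gradient Descent (SGD) on their own data, and a server combines the results. Reachability is persistent: a device that is offline now will probably be offline in the next round too. The current model is therefore correlated with the set of clients about to update it, and the usual analysis of SGD does not apply.

Rodio, Faticanti, Marfoq, Neglia, and Leonardi [1], [2] analyzed FedAvg when availability follows a finite Markov chain. Their main result [1, Theorem 2] bounds the optimization error for an objective reweighted by the clients' availabilities. Their proof starts from a descent inequality for smooth objectives. It then shifts the model back by a growing number of rounds, applies a mixing estimate, and shifts the model forward again.

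We prove the theorem from two elementary facts: (i) along any availability sequence, FedAvg has small regret and the clients' losses change slowly; (ii) a slowly changing function of the past is almost uncorrelated with the present state of the chain. The second fact takes one telescoping sum. The two facts give convergence directly, and the explicit constants of [1] follow by truncating that sum.

Section II introduces the setting and earlier proofs. Section III states the results, Section IV compares the arguments, and Section V concludes. The proof is in Appendix A. Appendix B contains counterexamples that justify the corrections, and the proof does not depend on it.

## II. Background and Related Works

Each client $k$ in a finite set $\mathcal K$ has an objective $F_k$ and an aggregation weight $q_k\ge0$. Let $Q=\sum_kq_k>0$. Training starts from a fixed model $w_0\in W\subset\mathbb R^d$. In round $t\ge0$, each client in the available set $A_t$ sets $w^k_{t,0}=w_t$ and takes $E$ steps with stepsize $\eta_t>0$:

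$$w^k_{t,j+1}=w^k_{t,j}-\eta_t\,g^k_{t,j},\qquad j=0,\dots,E-1. \tag{1}$$

Here $g^k_{t,j}=\nabla F_k(w^k_{t,j},\mathcal B^k_{t,j})$ is an unbiased gradient estimate on a fresh batch. The server computes

$$w_{t+1}=\mathbf{Proj}_W(w_t-\eta_tg_t),\qquad g_t=\sum_{k\in A_t}q_k\sum_{j=0}^{E-1}g^k_{t,j}. \tag{2}$$

This is the recursion analyzed in [1, Appendix B]. A server learning rate can be absorbed into $\boldsymbol q$.

Let $\pi_k>0$ be the stationary probability that client $k$ is available. The *biased objective* is

$$F_B=\sum_kp_kF_k,\qquad p_k=\frac{\pi_kq_k}{\boldsymbol\pi^\top\boldsymbol q}. \tag{3}$$

Let $w_B^*$ minimize $F_B$ on $W$. We bound the optimization error

$$\epsilon_T=\mathbb E[F_B(\bar w_T)-F_B(w_B^*)],\qquad \bar w_T=\frac1{S_T}\sum_{t=1}^T\eta_tw_t,\qquad S_T=\sum_{t=1}^T\eta_t .$$

Two methods dominate the analysis of gradient descent with dependent samples. The first inserts a lag between the model and the sample [4]–[7], and reference [1] combines the version in [7] with the FedAvg analysis of [8]. Agarwal and Duchi [6] are the closest to our outline, since they also derive convergence from small regret and slowly moving iterates. Their work extends the online-to-batch conversion of [9].

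The second method solves a Poisson equation [10]. Biyikoglu and Srikant [11, Theorem 4.1] use it to bound the error of centralized mirror descent with no logarithmic factor. Removing the logarithm is thus not new in the centralized setting.

In FL, references [12] and [13] study general participation patterns and debiasing under Markovian participation, respectively. Reference [14] treats nonsmooth convex losses when each round's participants are drawn from a fixed distribution.

Our tools are classical. The regret estimate adapts that of online gradient descent [15] to local steps. Telescoping inside a covariance is a familiar device for weakly dependent sums [16], and it can be viewed as an unrolled form of the Poisson method. Our contribution is to apply it to the scalar client losses, after averaging out the batches, and to show that this suffices for the whole bound of [1].

## III. Analysis

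### A. Main assumptions

**Assumption 1.** The set $A_t$ is determined by the state $X_t$ of a time-homogeneous, irreducible, aperiodic Markov chain with $M$ states, transition matrix $P$, and stationary law $\rho$. The batches are independent of one another and of the chain.

Let $\lambda=(1+\lambda_2)/2\in[\frac12,1)$, where $\lambda_2$ is the second largest modulus of an eigenvalue of $P$. As in [1], fix a constant $C_P$ and an integer $T_P\ge1$ such that

$$\max_{i,j}\big|[P^n]_{ij}-\rho_j\big|\le C_P\lambda^n\qquad\text{for } n\ge T_P. \tag{4}$$

They exist because $P-\mathbf 1\rho^\top$ has spectral radius $\lambda_2<\lambda$; see [7, Lemma 1].

**Assumption 2.** The set $W$ is convex and compact. Each $F_k$ is convex and differentiable on a convex set $W'\supseteq W$ that contains the points $w^k_{t,j}$, $j<E$.

**Assumption 3.** There are constants $\sigma_k$ and $D,G,H>0$ such that, for all $k$ and all $w\in W'$,

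$$\|\nabla F_k(w)\|\le D,\quad \mathbb E\|\nabla F_k(w,\mathcal B)\|^2\le G^2,\quad \mathbb E\|\nabla F_k(w,\mathcal B)-\nabla F_k(w)\|^2\le\sigma_k^2,$$

and $|F_k(w)-F_k(w_B^*)|\le H$ for all $w\in W$.

These are the constants of [1], where $G^2=D^2+\max_k\sigma_k^2\ge D^2$. That paper states its hypotheses on $W$ and applies them at the local iterates, so it implicitly takes $W'=W$. It also assumes $L$-smoothness and strong convexity, which we do not need.

### B. Main theorems

Theorem 1 (proof in Appendix A) is the convergence theorem of [1]. Put $V=\sum_{t\ge0}\eta_t^2$ and, for $t\ge1$,

$$\ell_t=\max\Big\{\frac{\ln(2C_PHt)}{\ln(1/\lambda)},\,T_P\Big\},\qquad \mathcal J_t=\min\{\lceil\ell_t\rceil,\,t\}.$$

**Theorem 1 (The bound of Rodio et al.).** *Let Assumptions 1–3 hold and $X_0\sim\rho$. For every $T\ge1$,*

$$\epsilon_T\le\frac1{S_T}\left(\frac{\frac12\boldsymbol q^\top\Sigma\boldsymbol q+\upsilon}{\boldsymbol\pi^\top\boldsymbol q}+\psi+\frac{\phi}{\ln(1/\lambda)}\right), \tag{5}$$

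*where*

$$\begin{aligned}
\Sigma&=\operatorname{diag}(\sigma_k^2\pi_kV),\\
\upsilon&=\tfrac1{2E}\|w_0-w_B^*\|^2+\tfrac14MQ\textstyle\sum_{t\ge1}(\eta_t^2+t^{-2}),\\
\psi&=(E-1)DGV,\\
\phi&=2EDGQ\textstyle\sum_{t\ge1}\max\{\ln(2C_PHt),\,T_P\ln(1/\lambda)\}\,\eta^2_{t-\mathcal J_t}.
\end{aligned}$$

*For any other initial law $\nu$, the bound holds after multiplication by $\max_i\nu_i/\rho_i$.*

The quantities $\Sigma$ and $\mathcal J_t$ are those of [1]. In $\upsilon$, the coefficient $\frac1{2E}$ improves on $\frac2E$. Our $\psi$ is at most the original

$$4L(EQ+2)\Gamma V+\tfrac23(E-1)(2E-1)G^2V,$$

in which $\Gamma=\max_k\{F_k(w^*)-\min_WF_k\}$ and $w^*$ minimizes a target objective $\sum_k\alpha_kF_k$.

The statement also makes three corrections, each indicated by the proof in [1].

1. The printed $\upsilon$ contains $w^*$. The proof there uses $w_B^*$, as we do.
2. The printed theorem does not specify the initial law. The proof there uses $\mathbb P(k\in A_t)=\pi_k$ for all $t$, as under a stationary start.
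3. The printed $\phi$ contains $\ln(2C_PHt)$ alone, which can be negative. We keep the threshold $T_P$ that appears in $\mathcal J_t$. The two versions of $\phi$ are identical when $2C_PH\ge\lambda^{-T_P}$.

Appendix B shows that the printed bound is false if any one of these corrections is omitted.

On the way to Theorem 1 we obtain a bound that involves no lag. For $X_0\sim\rho$, define

$$\beta_k(n)=\mathbb E\big|\mathbb P(k\in A_n\mid X_0)-\pi_k\big|,\qquad \tau_k=\frac1{\pi_k}\sum_{n\ge1}\beta_k(n).$$

We call $\tau_k$ the *correlation time* of client $k$. We have

$$\beta_k(n)\le2\pi_k\quad(n\ge1),\qquad \beta_k(n)\le\tfrac12MC_P\lambda^n\quad(n\ge T_P). \tag{6}$$

The first bound is the triangle inequality. The second follows from (4), because two laws differ on any event by at most half their $\ell_1$ distance. Since $\sum_{n\ge1}\lambda^n\le1/\ln(1/\lambda)$, it follows that $\tau_k\le2T_P+MC_P/(2\pi_k\ln(1/\lambda))$.

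**Theorem 2 (A bound in terms of correlation times).** *Let Assumptions 1–3 hold and $X_0\sim\rho$. For every $T\ge1$,*

$$S_T\,\epsilon_T\le\frac{\|w_0-w_B^*\|^2}{2E\,\boldsymbol\pi^\top\boldsymbol q}+\sum_kp_k\Big(\tfrac12q_k\sigma_k^2+(E-1)DG+EDGQ\big(\tfrac12+\tau_k\big)\Big)\sum_{t=0}^T\eta_t^2 . \tag{7}$$

*Other initial laws cost the same factor as in Theorem 1.*

In particular, $\epsilon_T=O(1/S_T)\to0$ whenever $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. This covers the stepsizes of [1], which must also satisfy $\sum_t\ln(t)\,\eta_t^2<\infty$.

## IV. Discussion

### A. Comparison with earlier proofs

The descent inequality [1, Lemma 2] relies on the smooth analysis of [8], which brings in $L$, $\Gamma$, and the cap $\eta_t\le1/(2L(EQ+1))$. Our Lemma 1 replaces it with one application of convexity and one second-moment estimate.

To handle correlation, [1] uses three further estimates: a backward shift of the sampled losses, a mixing bound at the shifted model, and a forward shift of $F_B$. Both shifts use decreasing stepsizes. Our Lemma 2 replaces all three with one identity for a scalar sequence.

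The lag argument of [6] also shifts sums against each other, and must control the resulting boundary terms and choose a lag. The Poisson argument of [11] needs a solution of the equation, bounds on its size and Lipschitz constant, and a three-term decomposition of the noise. Neither treats local steps. Theorem 2 needs none of these devices. A cutoff appears in our proof only at the last step, because the constants of Theorem 1 are themselves written in terms of $\mathcal J_t$.

### B. The cost of each client's correlation

Suppose that clients, or clusters of clients, follow independent two-state chains. Let $\lambda^{(k)}$ be the nontrivial eigenvalue of the chain that governs client $k$. Then

$$\mathbb P(k\in A_n\mid X_0)-\pi_k=(\lambda^{(k)})^n(\mathbf 1_{k\in A_0}-\pi_k),\qquad\text{so}\qquad \tau_k=\frac{2(1-\pi_k)|\lambda^{(k)}|}{1-|\lambda^{(k)}|}.$$

Bound (5) is governed by the slowest of these chains. Bound (7) depends only on the average $\sum_kp_k\tau_k$, which vanishes when rounds are independent. Lowering the weight of the client with the largest $\tau_k$ therefore reduces this term even if that client is not excluded.

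## V. Conclusion

The convergence of FedAvg under Markovian availability follows from a regret inequality and a telescoped covariance. This argument proves the bound of Rodio et al. under fewer assumptions, and it attributes the cost of correlation to individual clients.

## Appendix

### A. Proof of Theorems 1 and 2

#### 1) Additional notation

Let $\mathbb E_{\mathcal B}$ denote expectation over the batches, with the whole trajectory of the chain held fixed. Define

$$y_t^k=\mathbb E_{\mathcal B}[F_k(w_t)-F_k(w_B^*)],\qquad r_t=\mathbb E_{\mathcal B}\|w_t-w_B^*\|^2,$$

$$c=EDGQ,\qquad b_k=\tfrac12q_k\sigma_k^2+(E-1)DG+\tfrac12c .$$

By Assumption 1, $y_t^k$ is a function of $X_0,\dots,X_{t-1}$, and $y_0^k$ is a constant. Also $|y_t^k|\le H$. We take $X_0\sim\rho$ until the last paragraph of the proof, and set

$$\delta_t^k=\mathbb E\big[(\pi_k-\mathbf 1_{k\in A_t})\,y_t^k\big]=-\operatorname{Cov}(\mathbf 1_{k\in A_t},\,y_t^k).$$

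#### 2) Key lemmas

**Lemma 1 (One round).** *Along every trajectory of the chain, $|y_{t+1}^k-y_t^k|\le c\,\eta_t$ for all $k$, and*

$$\eta_t\sum_{k\in A_t}q_ky_t^k\le\frac{r_t-r_{t+1}}{2E}+\eta_t^2\sum_{k\in A_t}q_kb_k. \tag{8}$$

*Proof.* The projection is nonexpansive, so $\mathbb E_{\mathcal B}\|w_{t+1}-w_t\|\le\eta_tEGQ$. The first claim follows because $F_k$ is $D$-Lipschitz. Nonexpansiveness also gives

$$r_{t+1}\le r_t-2\eta_t\,\mathbb E_{\mathcal B}\langle g_t,w_t-w_B^*\rangle+\eta_t^2\,\mathbb E_{\mathcal B}\|g_t\|^2. \tag{9}$$

For $v=w^k_{t,j}$,

$$\begin{aligned}
\langle\nabla F_k(v),w_t-w_B^*\rangle&\overset{(a)}{\ge}F_k(v)-F_k(w_B^*)-D\|v-w_t\|\\
&\overset{(b)}{\ge}F_k(w_t)-F_k(w_B^*)-2D\|v-w_t\|,
\end{aligned}$$

where (a) uses convexity and $\|\nabla F_k(v)\|\le D$, and (b) uses the Lipschitz bound. By (1), $\mathbb E_{\mathcal B}\|v-w_t\|\le j\eta_tG$. Using unbiasedness and summing over $j$ and $k$, we get

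$$\mathbb E_{\mathcal B}\langle g_t,w_t-w_B^*\rangle\ge E\sum_{k\in A_t}q_k\big(y_t^k-(E-1)DG\,\eta_t\big). \tag{10}$$

Next, order the stochastic gradients of round $t$ by $j$, breaking ties by $k$. Given all earlier batches, each has a conditional mean of norm at most $D$. Two distinct gradients therefore have expected inner product at most $DG$. Each gradient has expected squared norm at most $DG+\sigma_k^2$, since $\|\nabla F_k\|\le\min\{D,G\}$ by Jensen's inequality. Expanding the square,

$$\mathbb E_{\mathcal B}\|g_t\|^2\le DG\Big(E\sum_{k\in A_t}q_k\Big)^2+E\sum_{k\in A_t}q_k^2\sigma_k^2\le E\sum_{k\in A_t}q_k(c+q_k\sigma_k^2). \tag{11}$$

Insert (10) and (11) in (9), and divide by $2E$. ∎

**Lemma 2 (Covariance with the past).** *For all $k$ and $t\ge0$,*

$$\delta_t^k\le\sum_{n=1}^tc\,\eta_{t-n}\,\beta_k(n). \tag{12}$$

*For any $m\ge1$, the terms with $n\ge m$ may be replaced by the single term $H\beta_k(m)$.*

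*Proof.* Let $Y$ be a function of $X_0,\dots,X_{t-n}$. The Markov property and stationarity give

$$\mathbb E[(\pi_k-\mathbf 1_{k\in A_t})Y]=\mathbb E\big[\big(\pi_k-\mathbb P(k\in A_t\mid X_{t-n})\big)Y\big]\le\beta_k(n)\max|Y|.$$

Apply this to each increment in

$$y_t^k=y_0^k+\sum_{n=1}^t\big(y^k_{t-n+1}-y^k_{t-n}\big).$$

The $n$-th increment is a function of $X_0,\dots,X_{t-n}$ bounded by $c\,\eta_{t-n}$, and the constant $y_0^k$ contributes zero. This proves (12).

If $m\le t$, then $y_0^k$ and the increments with $n\ge m$ add up to $y^k_{t-m+1}$, a function of $X_0,\dots,X_{t-m}$ bounded by $H$. If $m>t$, the replacement only adds a nonnegative term. ∎

#### 3) Core of the proof

*Step 1: regret plus covariance.* By (3) and the definition of $\delta_t^k$,

$$(\boldsymbol\pi^\top\boldsymbol q)\,\mathbb E[F_B(w_t)-F_B(w_B^*)]=\mathbb E\sum_{k\in A_t}q_ky_t^k+\sum_kq_k\delta_t^k .$$

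Multiply by $\eta_t$, sum over $0\le t\le T$, and apply (8). On the left, drop the nonnegative term $t=0$ and use Jensen's inequality. Since $\delta_0^k=0$,

$$(\boldsymbol\pi^\top\boldsymbol q)\,S_T\,\epsilon_T\le\frac{r_0}{2E}+\sum_k\pi_kq_kb_k\sum_{t=0}^T\eta_t^2+\sum_kq_k\sum_{t=1}^T\eta_t\delta_t^k. \tag{13}$$

By (12) and the Cauchy–Schwarz inequality,

$$\sum_{t=1}^T\eta_t\delta_t^k\le c\sum_{n=1}^T\beta_k(n)\sum_{t=n}^T\eta_t\eta_{t-n}\le c\,\pi_k\tau_k\sum_{t=0}^T\eta_t^2 .$$

Substituting in (13) proves (7).

*Step 2: the constants of Theorem 1.* We may assume $V<\infty$. Use Lemma 2 with the cutoff $m_t=\lfloor\ell_t\rfloor\ge T_P$. By (6) and $\lambda\ge\frac12$,

$$\eta_tH\beta_k(m_t)\le\eta_tHMC_P\lambda^{m_t+1}\le\eta_tHMC_P\lambda^{\ell_t}\le\frac{M\eta_t}{2t}\le\frac M4(\eta_t^2+t^{-2}).$$

The remaining terms are indexed by $I=\{(t,n):1\le n\le t,\ n<m_t\}$, and for these we use $\beta_k(n)\le2\pi_k$. Then (13) gives

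$$S_T\,\epsilon_T\le\frac{\frac12\boldsymbol q^\top\Sigma\boldsymbol q+\upsilon}{\boldsymbol\pi^\top\boldsymbol q}+\psi+c\Big(\frac V2+2\sum_{(t,n)\in I}\eta_t\eta_{t-n}\Big).$$

Thus (5) follows from the numerical inequality

$$\frac V2+2\sum_{(t,n)\in I}\eta_t\eta_{t-n}\le2\sum_{t\ge1}\ell_t\,\eta^2_{t-\mathcal J_t}. \tag{14}$$

Note that $n\le\mathcal J_t$ on $I$. For nonincreasing stepsizes, (14) holds term by term. Indeed, $V=\sum_{t\ge1}\eta_{t-1}^2$, each $t$ contributes at most $\ell_t-1$ products, and both $\eta_{t-1}^2$ and $\eta_t\eta_{t-n}$ are at most $\eta^2_{t-\mathcal J_t}$.

For general stepsizes, use $2\eta_t\eta_{t-n}\le\eta_t^2+\eta_{t-n}^2$ and compare the coefficients of $\eta_s^2$ for each $s\ge0$. The sequence $t-\mathcal J_t$ starts at $0$, tends to infinity, and rises by at most one per step. Hence the last $u$ with $u-\mathcal J_u\le s$ satisfies $u-\mathcal J_u=s$, and the coefficient on the right is at least $2\ell_u$. Any $(t,n)\in I$ with $s\in\{t,t-n\}$ has $t-\mathcal J_t\le s$, so $t\le u$ and $n<m_u$. There are at most $2(m_u-1)$ such pairs, so the coefficient on the left is at most $\frac12+2(m_u-1)\le2\ell_u$. This proves (14), and hence (5).

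Finally, $Z=F_B(\bar w_T)-F_B(w_B^*)$ is nonnegative. For any initial law $\nu$, therefore,

$$\sum_i\nu_i\,\mathbb E[Z\mid X_0=i]\le\Big(\max_i\frac{\nu_i}{\rho_i}\Big)\sum_i\rho_i\,\mathbb E[Z\mid X_0=i].$$

This completes the proof of both theorems. ∎

### B. Necessity of the three corrections

Each example below omits one correction and keeps the other two. Let $\mathcal N$ be the bracket in (5), evaluated with the larger constants of [1] and without that correction. We show that $S_T\epsilon_T>\mathcal N$.

All examples satisfy the assumptions of [1]. They have $d=E=L=T_P=1$, $M=2$, a fixed $C_P\ge1$, and $\eta_t=a/(t+1)$ with $a\le1/10$.

In the first two examples, client 1 is always available, client 2 is available independently in each round with probability $\pi_2$, and $\alpha_1=\alpha_2=\frac12$. Then $\lambda=\frac12$. As $H\to\infty$, we have $\ell_t=O(\ln(Ht))$, and $\mathcal J_t\le t/2$ except when $t=O(\ln H)$. Hence $\sum_t\ell_t\eta^2_{t-\mathcal J_t}=O(a^2\ln^2H)$.

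*1) The reference point.* Take $F_1=\frac12(w-R)^2$ and $F_2=\frac12(w+R)^2$ on $W=[-2R,2R]$, with exact gradients. Let $\pi_2=\frac12$, $\boldsymbol q=(1,0)$, $a=1/R$, and $w_0=w^*=0$. Then $w_B^*=R$ and $w_1=1$, so $S_1\epsilon_1=(R-1)^2/(4R)$. On the other hand, $D=G=3R$ and $\Gamma,H=O(R^2)$. With $\|w_0-w^*\|^2=0$ in $\upsilon$, we get $\mathcal N=O(\ln^2R)$, and the bound fails for large $R$.

*2) The initial law.* Take $F_1=F_2=\sqrt{1+w^2}$ on $W=[-R,R]$, with $\boldsymbol q=(1,1)$, $w_0=0$, and $a=1/10$. Client 1 has exact gradients, and client 2 has symmetric additive noise $\pm R$. Start with both clients available, so that $|w_1|=aR$.

For large $R$, choose $T$ with $aR/4\le S_T\le aR/2$, and set $\pi_2=\min\{R^{-2},1/(2T)\}$. With probability at least $\frac12$, client 2 is absent in rounds $1,\dots,T$. Each of these rounds then moves the model by at most $\eta_t$, so $|\bar w_T|\ge aR/2$. Thus $S_T\epsilon_T=\Omega(R^2)$. But $D=1$, $\Gamma=0$, $\pi_2\sigma_2^2\le1$, and $G,H=O(R)$, so $\mathcal N=O(R\ln^2R)$.

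*3) The logarithm.* Take one client that follows a symmetric two-state chain with $1/\ln(1/\lambda)=\theta$. Let $F_1=w^2/2$ on $[-R,R]$, where $R^2=1/(C_P\theta)$. Use exact gradients, $q_1=1$, $w_0=0$, and $a=1/10$. Then $\epsilon_T=0$, $D=G=R$, and $H=R^2/2$. The printed $\phi$ satisfies

$$\frac{\phi}{\ln(1/\lambda)}=\frac2{C_P}\sum_{t\ge1}\ln(t/\theta)\,\eta^2_{t-\mathcal J_t}\le O(1)-\frac{2a^2}{C_P}\ln\theta .$$

Here we used $\mathcal J_1=1$ and $\mathcal J_t\le1+t/e$, which follows from $\theta\ln(t/\theta)\le t/e$. The other terms of $\mathcal N$ do not depend on $\theta$, so $\mathcal N<0$ for large $\theta$.
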